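\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\sk}{skew}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE\bf A SLAM filter with time-uniform consistency and efficiency under small Gaussian noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a recursive SLAM filter can report a covariance that matches its true error at all times. We consider, in dimension $d=2$ or $3$, finitely many regularly revisited landmarks, $d+1$ of which are affinely independent and regularly seen together. The trajectory is independent of the noise, which is Gaussian with known covariance of order $\varepsilon^2$. We first prove that respecting the unobservable directions is not enough: for a planar robot at rest the Invariant EKF shrinks the map, and its normalized error at time $\varepsilon^{-3}$ diverges as $\varepsilon\to0$. Our main result is a randomized Kalman filter, with the complexity of the EKF, for a class of sensors that includes relative position and range and bearing. It is exactly unbiased in suitable polynomial coordinates. For small $\varepsilon$, and uniformly over all times, its normalized full-state error is standard Gaussian and its covariance equals the Cram\'er--Rao bound, up to relative errors $O(\varepsilon^{2/3})$. The shape of its map converges almost surely to the true one. Finally, we exhibit smooth sensors, arbitrarily close to the identity, for which no algorithm can be consistent and efficient uniformly over times and trajectories.
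\end{abstract}

\section{Introduction}

A filter is consistent when its error is centered and has the covariance that the filter reports. The extended Kalman filter (EKF) for simultaneous localization and mapping (SLAM) has long been known to fail this test \cite{JU,Bailey}. A major cause is that it gains information about the global frame, which is unobservable \cite{HMR}. Barrau and Bonnabel \cite{BB} removed this cause by changing the error variable. Their Invariant EKF (IEKF) has the correct unobservable directions at every linearization point, for every observation function $\tilde h$.

That result concerns the linearized model. It leaves open the statistical question behind it: is the IEKF, or any filter of the same complexity, consistent with respect to its true error? The difficulty lies in long runs. With noise of size $\varepsilon$, after $n$ steps a Kalman filter claims to know the shape of the map to within $\varepsilon/\sqrt n$. Any persistent bias eventually exceeds this, however high its order in $\varepsilon$.

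We prove three results, in the setting of Section \ref{sec:model}.
\begin{enumerate}
\item The IEKF is not consistent over long runs. For a planar robot at rest with a relative position sensor and small noise, it shrinks the map by a fraction equal to half the predicted variance of the heading relative to the map. The same holds for every error variable that preserves the unobservable directions and for which pose corrections leave the map alone (Theorem \ref{thm:ekf}).
\item If $\tilde h$ has an entire inverse of exponential type, there is a filter of EKF complexity that is consistent for the full state and attains the Cram\'er--Rao bound. Both hold up to errors that vanish with $\varepsilon$ \emph{uniformly over the infinite horizon} (Theorem \ref{thm:main}). This is the main result.
\item Smoothness of $\tilde h$ cannot replace that assumption. For some $C^\infty$ sensors the Cram\'er--Rao bound promises the rate $n^{-1/2}$, yet in the worst case over trajectories no estimator achieves any polynomial rate (Theorem \ref{thm:lower}).
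\end{enumerate}

\subsection{Links and differences with previous literature}

Convergence of Kalman SLAM is known for linear models \cite{Diss}. Convergence of the covariance matrix is known with Jacobians evaluated at the true state \cite{HD}, and for the IEKF in particular scenarios \cite{Zhang}. The observability argument of \cite{BB} has been extended to general symmetries \cite{Brossard}, turned into necessary and sufficient conditions \cite{Song}, and carried over to distributed SLAM \cite{Xu}. For the nonlinear problem, these works compare the reported covariance with the true error through experiments. Linear formulations of SLAM have been obtained by output injection, with deterministic stability guarantees \cite{Guerreiro}, or by adding a compass \cite{Bahr}. Guaranteed uncertainty sets are computed in \cite{Zeng}. We know of no earlier proof of consistency and efficiency over an infinite horizon for SLAM with an uncertain heading.

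Several of our ingredients are known. Ljung \cite{Ljung} showed that the EKF may be a biased parameter estimator. Frame-invariant descriptions of a map appear in \cite{Csorba}, and unbiased estimation of squared distances is used in shape analysis \cite{Lele}. Computing Kalman gains from an auxiliary estimate is the idea of the exogenous Kalman filter \cite{XKF}. Splitting a Gaussian observation into two independent ones is called data fission \cite{RY,Leiner}. Removing a bias by adding imaginary noise goes back to Stefanski \cite{Stef}, and moment matching is a standard tool for lower bounds \cite{CL}. Our contribution is an exactly linear form of SLAM in which the map is static and no first-order information is lost, together with an error analysis that is uniform in time.

\subsection{Paper's organization}

Section \ref{sec:model} states the problem, and Section \ref{sec:ekf} shows that the IEKF is inconsistent. Section \ref{sec:algo} introduces the new filter, and Section \ref{sec:main} proves its consistency and efficiency. Section \ref{sec:lower} treats general smooth sensors. The appendix contains the proof of Theorem \ref{thm:ekf}.

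\section{The considered SLAM problem}\label{sec:model}

Let $d\in\{2,3\}$. The state $X_n=(R_n,x_n,p^0,\dots,p^K)$ consists of the orientation $R_n\in SO(d)$, the position $x_n\in\RR^d$ and the landmarks $p^k\in\RR^d$. The initial pose defines the global frame, so that $R_0=I$ and $x_0=0$. With $\Omega(\omega)=\exp(\omega_\times)$ the rotation associated with $\omega$, the noise-free model is
\begin{equation}\label{eq:model}
R_n=R_{n-1}\Omega(\omega_n^\circ),\quad x_n=x_{n-1}+R_{n-1}v_n^\circ,\quad
Y_n^{k\circ}=\tilde h\big(R_n^T(p^k-x_n)\big).
\end{equation}
Here $k$ ranges over the known set $O_n$ of landmarks seen at time $n$. The trajectory and the map are deterministic and unknown. The robot receives
\[
D_n=\big(\omega_n,v_n,(Y_n^k)_{k\in O_n}\big)=D_n^\circ+\varepsilon N_n ,
\]
with no odometry at $n=0$. We fix constants $\kappa$ and $L$ and make four assumptions.
\begin{itemize}
\item[(A1)] The $N_n\sim\mathcal N(0,\Sigma_n)$ are independent, and $\varepsilon$ and $\Sigma_n$ are known. The spectrum of $\Sigma_n$ lies in $[1/\kappa,\kappa]$. Odometry noise and observation noise are independent.
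\item[(A2)] There is a map $g:\RR^d\to\RR^d$ with $g\circ\tilde h=\mathrm{id}$ on the field of view. It extends to an entire map of exponential type: $|g(y)|\le\kappa e^{\kappa|y|}$ on $\mathbb C^d$.
\item[(A3)] Each landmark is seen at least once in any $L$ consecutive steps. The \emph{anchors} $p^0,\dots,p^d$ are seen together at time $0$ and at least once in any $L$ consecutive steps. Such times are called \emph{anchor times}.
\item[(A4)] Each $D_n^\circ$ is $\kappa$-regular in the following sense.
\end{itemize}

\begin{dfn}[Regular data]
Put $q^k=g(Y^k)$ and, at anchor times, $E=[q^1-q^0,\dots,q^d-q^0]$. A datum $D$ is $\kappa$-regular if $|D|\le\kappa$ and the smallest singular values of $\nabla\Omega(\omega)$, of each $\nabla g(Y^k)$ and, at anchor times, of $E$ are at least $1/\kappa$.
\end{dfn}

Assumption (A2) covers relative position, range and bearing with $g(r,\phi)=(r\cos\phi,r\sin\phi)$, its 3D analogue, and depth cameras with $g(u,v,z)=(uz,vz,z)$. Assumption (A4) excludes degenerate anchors and singular points of the sensor. Unless stated otherwise, the constants $C$ and $\rho\in(0,1)$ depend only on $K,L,\kappa,g$ and on the order of the moments considered. They never depend on time.

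Our benchmark is the Cram\'er--Rao bound for $X_n$ given $D_0,\dots,D_n$, all poses and landmarks being unknown. It is the covariance of the \emph{ideal EKF} of \cite{HMR,BB}, whose Jacobians are evaluated on the true trajectory.

\section{Inconsistency of the Invariant EKF}\label{sec:ekf}

Consider an EKF built on any smooth error variable and retraction, as in \cite{Brossard}, both independent of $\varepsilon$. To first order its error is $T(\hat X)^{-1}(X-\hat X)$, with $T(\hat X)$ invertible. If its covariance $P$ is rewritten for $X-\hat X$, it differs from the standard EKF only at the end of the update. There the correction $\delta=K_nz_n$, gain times innovation, is applied through
\[
\hat X^+=\hat X+\delta+O(|\delta|^2),\qquad P\leftarrow MPM^T,\qquad M=T(\hat X^+)T(\hat X)^{-1}.
\]
We consider the filters that have the following two properties.
\begin{itemize}
\item[(a)] If $\delta$ has no landmark component, then the landmarks do not move, and $M$ preserves the landmark components of every vector.
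\item[(b)] $M$ maps the unobservable shifts at $\hat X$, that is, the infinitesimal rigid motions of the whole state, to those at $\hat X^+$.
\end{itemize}
For the planar IEKF, (b) holds because these shifts are constant in the invariant error \cite[Proposition 3]{BB}. To check (a), use complex notation. The IEKF moves each landmark by $\Delta\hat p=\delta_p(e^{i\delta_\theta}-1)/(i\delta_\theta)$, and $M$ acts on landmark components by $e_p\mapsto e_p+ie_\theta\Delta\hat p$. Both maps are trivial when $\delta_p=0$.

Define the size of the map by $\varrho=(\sum_k|p^k-\bar p|^2)^{1/2}$, where $\bar p$ is the centroid. It does not depend on the global frame.

\begin{thm}\label{thm:ekf}
Let $d=2$, $\tilde h=\mathrm{id}$ and $\Sigma_n=\diag(Q,I)$ with $Q\succ0$. Let the robot be at rest and see all the landmarks, assumed not collinear, at each step. Run an EKF satisfying (a) and (b), initialized with the exact pose and with $\hat p^k=Y_0^k$ of covariance $\varepsilon^2I$. Let $N=\lceil\varepsilon^{-3}\rceil$. As $\varepsilon\to0$,
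\[
\varepsilon^{-2}(\hat\varrho_N-\varrho)\longrightarrow-a\varrho/2\quad\text{in probability},
\]
where $a\varepsilon^2>0$ is the steady-state predicted variance of the heading relative to the map in the linearized problem. The reported variance of $\hat\varrho_N$ is $(1+o_P(1))\varepsilon^5$. Hence the normalized squared error of the size is equivalent, in probability, to $a^2\varrho^2/(4\varepsilon)$.
\end{thm}

The proof is in the appendix. The mechanism is that the filter projects the observed map on a predicted map which is misaligned by an angle $\phi$, and so it measures $\varrho\cos\phi$. All the second-order terms that depend on the error variable average out.

\section{A novel SLAM algorithm}\label{sec:algo}

\subsection{An exactly linear model with a static map}

Let $B=[p^1-p^0,\dots,p^d-p^0]$ and define
\[
A_n=B^TR_n,\qquad t_n=B^T(x_n-p^0),\qquad m^k=B^T(p^k-p^0).
\]
Then $m^0=0$, and $\Gamma=[m^1,\dots,m^d]=B^TB$ is symmetric. The vector $m=(\Gamma,m^{d+1},\dots,m^K)$ encodes the shape of the map, since
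\[
|p^k-p^l|^2=(m^k-m^l)^T\Gamma^{-1}(m^k-m^l).
\]
The \emph{lifted state} $Z_n=(A_n,t_n;A_0,t_0;m)$ has three blocks: the current pose, the initial pose and the map. It determines $X_n$ through
\begin{equation}\label{eq:readout}
R_n=A_0^{-1}A_n,\qquad x_n=A_0^{-1}(t_n-t_0),\qquad p^k=A_0^{-1}(m^k-t_0).
\end{equation}
We let $Z$ range over the vector space in which $A$ and $A_0$ are arbitrary matrices and $\Gamma$ is symmetric. Let $F(D)$ be the linear map that replaces $(A,t)$ by $(A\Omega(\omega),t+Av)$ and fixes the other blocks. Put
\[
H(D)Z=(m^k-t-Aq^k)_{k\in O_n},\qquad \cR(D,Z)=\Gamma-AE-E^TA^T+E^TE,
\]
the latter at anchor times only. At time $0$, let $\Psi(D)$ be the lifted vector with both pose blocks equal to $(E^T,-E^Tq^0)$ and with $m^k=E^T(q^k-q^0)$ for $k\in O_0$.

\begin{prop}\label{prop:lin}
We have $Z_0=\Psi(D_0^\circ)$, $Z_n=F(D_n^\circ)Z_{n-1}$ and $H(D_n^\circ)Z_n=0$. At anchor times, $\cR(\cdot,Z_n)$ and its gradient vanish at $D_n^\circ$.
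\end{prop}
\begin{proof}
For noise-free data, $E=R_n^TB=A_n^T$. The first three identities then follow from \eqref{eq:model}. Since $\Gamma=A_nA_n^T$, we have $\cR(D,Z_n)=(A_n-E^T)(A_n-E^T)^T$.
\end{proof}

Thus $\cR$ expresses the nonlinear constraint $AA^T=\Gamma$ by an equation that is affine in $Z$ and has no first-order noise.

\subsection{Splitting the data}

Fix $\tau\ge1$ and put $\sigma^2=\varepsilon^2(1+\tau^{-2})$. At each step the filter draws independent vectors $W_n,W_n'\sim\mathcal N(0,\Sigma_n)$ and forms
\begin{equation}\label{eq:split}
\bar D_n=D_n+\varepsilon\tau W_n,\qquad D_n^\natural=D_n-\varepsilon W_n/\tau+i\sigma W_n'.
\end{equation}
If $\bar D_n$ is not $2\kappa$-regular, it is replaced by a fixed $2\kappa$-regular value. We call $\bar D_n$ the \emph{pilot}, and we denote by $\cG$ the $\sigma$-field of all the pilots. For a function $\varphi$ of the data at time $n$, write
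\[
\varphi^\circ=\varphi(D_n^\circ),\qquad\bar\varphi=\varphi(\bar D_n),\qquad\varphi^\natural=\operatorname{Re}\varphi(D_n^\natural).
\]
Let $\sigma N_n'=\varepsilon(N_n-W_n/\tau)$ and $\pi_n=|\bar D_n-D_n^\circ|$. We write $\|\cdot\|_r$ for the $L^r$ norm.

\begin{lem}\label{lem:split}
The vectors $N_n',W_n'$ are $\mathcal N(0,\Sigma_n)$, mutually independent, and independent of $\cG$. Moreover $\|\pi_n\|_r\le C\varepsilon\tau$. If $\varphi$ is entire of exponential type and real on real data, then $\EE[\varphi^\natural\mid\cG]=\varphi^\circ$. For $\varepsilon\le1$ we also have
\[
\varphi^\natural=\varphi^\circ+\sigma\nabla\varphi^\circ N_n'+O(\varepsilon^2U_n),\qquad U_n=e^{C(|N_n'|+|W_n'|)}.
\]
\end{lem}
\begin{proof}
The jointly Gaussian vectors $N_n+\tau W_n$ and $N_n-W_n/\tau$ are uncorrelated, hence independent. A replacement occurs only when $\varepsilon|N_n+\tau W_n|\ge1/C$, so that always $\pi_n\le C\varepsilon|N_n+\tau W_n|$. The law of $N_n'+iW_n'$ is invariant under multiplication by $e^{i\alpha}$. Averaging over $\alpha$ and using the mean value property gives $\EE\varphi(D_n^\natural)=\varphi^\circ$. The expansion is Taylor's formula, in which the first-order term in $W_n'$ is purely imaginary.
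\end{proof}

\subsection{The filter}

The gain is computed from the pilots alone. Put $\bar A_n=\bar E^T$ at anchor times, and $\bar A_n=\bar A_{n-1}\bar\Omega$ otherwise. These matrices and their inverses are uniformly bounded. For a lifted vector $u=(\delta A,\delta t;\delta A_0,\delta t_0;\delta m)$, the linearized constraint is
\[
\nu_n(u)=\delta\Gamma-\delta A\,\bar A_n^T-\bar A_n\,\delta A^T .
\]
For a symmetric matrix $S$, let $\Lambda_nS$ be the lifted vector whose only nonzero component is $\delta A=\frac12S\bar A_n^{-T}$. Then $\nu_n\Lambda_nS=-S$. Put $\Pi_n=I+\Lambda_n\nu_n$ at anchor times, and $\Pi_n=I$ otherwise. Since $\bar\Omega$ is orthogonal,
\begin{equation}\label{eq:nu}
\nu_n\Pi_n\bar F_n=0\ \text{ at anchor times},\qquad \nu_n\Pi_n\bar F_n=\nu_{n-1}\ \text{ otherwise}.
\end{equation}
For a noise vector $N=(N^\omega,N^v,(N^k)_k)$, the noise Jacobians are
\[
G_nN=\big(\bar A_n\bar\Omega^T\,\nabla\Omega(\bar\omega_n)[N^\omega],\ \bar A_{n-1}N^v;\,0;\,0\big),\quad
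J_nN=\big(-\bar A_n\nabla g(\bar Y_n^k)N^k\big)_{k}.
\]
On odometry noise, $G_n$ is an isomorphism onto the current-pose vectors in $\ker\nu_n$. On observation noise, $J_n$ is invertible. Both have uniformly bounded inverses.

\begin{algorithm}[h]
\caption{Lifted Kalman SLAM}\label{algo}
\begin{algorithmic}
\STATE Set $\hat Z_0=\Psi^\natural$ and $P_0=\sigma^2\nabla\Psi(\bar D_0)\Sigma_0\nabla\Psi(\bar D_0)^T$.
\LOOP
\STATE Split $D_n$ according to \eqref{eq:split}.
\STATE \textbf{Propagation}
\STATE $\hat Z^-=F_n^\natural\hat Z_{n-1}$
\STATE $P^-=\Pi_n\bar F_nP_{n-1}\bar F_n^T\Pi_n^T+\sigma^2G_n\Sigma_nG_n^T$
\STATE \textbf{Update}
\STATE $b=\Lambda_n\cR^\natural(\hat Z^-)$ at anchor times, and $b=0$ otherwise
\STATE $K_n=P^-\bar H_n^T(\bar H_nP^-\bar H_n^T+\sigma^2J_n\Sigma_nJ_n^T)^{-1}$
\STATE $P_n=(I-K_n\bar H_n)P^-$
\STATE $\hat Z_n=\hat Z^-+b-K_n(H_n^\natural\hat Z^-+\bar H_nb)$
\ENDLOOP
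\end{algorithmic}
\end{algorithm}

The filter is Algorithm \ref{algo}. At each time its state contains the landmarks seen so far. A new landmark enters with infinite prior variance, and $K_n$ and $P_n$ are then the corresponding finite limits. Its prior value drops out of $\hat Z_n$, because it has the same coefficient in $H_n^\natural$ and in $\bar H_n$. In the analysis we may therefore take its prior error to be zero.

Propagation changes only the current-pose rows and columns of $P$. As for the EKF, a step costs $O(K^2)$ operations when $|O_n|$ is bounded.

\section{Consistency and efficiency of the proposed filter}\label{sec:main}

\subsection{Main result}

Let $e_n=\hat Z_n-Z_n$ and $\sk(S)=(S-S^T)/2$. We use the error variable
\begin{equation}\label{eq:xi}
\xi_n=\big(\sk(\hat AA_n^T),\ \hat t-t_n;\ \sk(\hat A_0A_0^T),\ \hat t_0-t_0;\ \hat m-m\big),
\end{equation}
where hats denote the components of $\hat Z_n$. It has the dimension of $X_n$, and for $\hat Z_n$ close to $Z_n$ it is a local chart of the full state. Define
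\[
\Theta_nu=\big(\sk(\delta A\bar A_n^T),\delta t;\ \sk(\delta A_0\bar A_0^T),\delta t_0;\ \delta m\big).
\]
Then $\xi_n=\Theta_n^\circ e_n$, where $\Theta_n^\circ$ is built from noise-free pilots. The filter reports the covariance $\cP_n=\Theta_nP_n\Theta_n^T$. Let $\cP_n^\circ$ be the Cram\'er--Rao bound in the same coordinates.

\begin{thm}\label{thm:main}
Assume (A1)--(A4). For all $\varepsilon>0$, $\tau\ge1$ and $n$, Algorithm \ref{algo} is exactly unbiased: $\EE\hat Z_n=Z_n$ and $\EE\xi_n=0$.

For each $r\ge4$ there is a constant $C=C(r,K,L,\kappa,g)$ such that, if $\varepsilon\tau\le1/C$, the following hold for every $n\ge1$.
\begin{enumerate}
\item[(i)] Consistency. There is a standard Gaussian vector $\chi_n$, independent of $\cG$, with
\[
\big\|\cP_n^{-1/2}\xi_n-\chi_n\big\|_r\le C\varepsilon\tau .
\]
\item[(ii)] Efficiency. Both for $V=\cP_n$ and for $V=\EE[\xi_n\xi_n^T]$,
\[
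\big\|(\cP_n^\circ)^{-1/2}V(\cP_n^\circ)^{-1/2}-(1+\tau^{-2})I\big\|_r\le C\varepsilon\tau .
\]
\item[(iii)] Convergence. We have $\|\hat m_n-m\|_r\le C\varepsilon/\sqrt n$, and $\hat m_n\to m$ almost surely.
\end{enumerate}
\end{thm}

With $\tau=\varepsilon^{-1/3}$, the departures from consistency and from the Cram\'er--Rao bound are both $O(\varepsilon^{2/3})$. In particular, the normalized estimation error squared (NEES) satisfies
\[
\sup_{n\ge1}\left|\frac{\EE[\xi_n^T\cP_n^{-1}\xi_n]}{\dim\xi_n}-1\right|=O(\varepsilon^{2/3}).
\]

\begin{rem}
An estimate in the original variables is obtained as follows. Replace $\hat A$ by $\tilde A=\hat\Gamma^{1/2}O$, where $O$ is the orthogonal polar factor of $\hat\Gamma^{-1/2}\hat A$. Do the same for $\hat A_0$, and apply \eqref{eq:readout}. This is well defined when $|e_n|\le1/C$, which by \eqref{eq:apriori} below has probability $1-O(\varepsilon^r)$. As $\hat A\tilde A^T$ is symmetric, the two skew components of \eqref{eq:xi} change by $O(|e_n|^2)$, and the others do not change. The normalized error of this estimate thus also tends in law to the standard Gaussian as $\varepsilon\tau\to0$, uniformly in $n$. This estimate is never fed back to the filter.
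\end{rem}

\subsection{The linear model behind the gain}

The two lemmas of this subsection are deterministic. They hold for every sequence of $2\kappa$-regular pilots, however far from the truth.

Consider sequences $u=(u_0,\dots,u_n)$ with $u_j\in\ker\nu_j$, which share one map block $s=\delta m$, and whose initial-pose blocks all equal the current-pose block of $u_0$. Such a sequence has free coordinates $(f_0,\dots,f_n,s)$, where
\[
f_j=(S_j,\delta t_j),\qquad S_j=\sk(\delta A_j\bar A_j^T),\qquad\delta A_j=(S_j+\tfrac12\delta\Gamma)\bar A_j^{-T}.
\]
In particular $\Theta_nu_n=(f_n,f_0,s)$. Thanks to \eqref{eq:nu} we may define
\[
\cL_ju=\big(G_j^{-1}(u_j-\Pi_j\bar F_ju_{j-1}),\ -J_j^{-1}\bar H_ju_j\big),\qquad
\cI=\sum_{j=0}^n\cL_j^T\Sigma_j^{-1}\cL_j,
\]
with no first component for $j=0$.

The vector $\Psi(D)$ satisfies $AA^T=\Gamma$ and $H(D)\Psi(D)=0$ identically. Differentiating shows that $\nabla\Psi(\bar D_0)$ maps into the admissible $u_0$, and that $\cL_0\nabla\Psi(\bar D_0)=I$. Both spaces have dimension $d|O_0|$, so $\nabla\Psi(\bar D_0)=\cL_0^{-1}$. The gains of Algorithm \ref{algo} are therefore those of the Kalman filter for the linear model with residuals $\cL_ju$, noise covariances $\sigma^2\Sigma_j$ and a flat prior. By the equivalence of Kalman filtering and least squares, $\cP_n$ is the $(f_n,f_0,s)$ block of $\sigma^2\cI^{-1}$.

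For noise-free pilots, the sequences $u$ are exactly the tangent vectors to the space of trajectories and maps. Differentiating Proposition \ref{prop:lin} shows that $\cL_j^\circ$ is then the Jacobian of $D_j^\circ$. Hence $\varepsilon^{-2}\cI^\circ$ is the Fisher information, and $\cP_n^\circ$ is the same block of $\varepsilon^2(\cI^\circ)^{-1}$.

\begin{lem}\label{lem:info}
The form $u^T\cI u$ lies between two positive constant multiples of $\sum_j|f_j|^2+(n+1)|s|^2$. If $\cI u=(y_0,\dots,y_n,y_*)$, then
\begin{equation}\label{eq:decay}
|s|\le\frac C{n+1}\Big(|y_*|+\sum_j|y_j|\Big),\qquad |f_i|\le C\sum_j\rho^{|i-j|}|y_j|+C|s|.
\end{equation}
\end{lem}
\begin{proof}
Each $\cL_j$ is bounded and involves only $f_{j-1}$, $f_j$ and $s$. This gives the upper bound.

At an anchor time, subtract the component $k=0$ of $\bar H_ju_j$ from the components $1,\dots,d$. The result is the matrix
\[
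\delta\Gamma-\delta A_j\bar E=\tfrac12\delta\Gamma-S_j,
\]
whose symmetric and skew parts give $\delta\Gamma$ and $S_j$. The component $k=0$ then gives $\delta t_j$. Thus $|f_j|+|\delta\Gamma|\le C|\cL_ju|$. Using the odometry residuals since the last anchor time, we get $|f_i|+|\delta\Gamma|\le C\sum_{i-L\le j\le i}|\cL_ju|$ for every $i$. The same bound follows for $|\delta m^k|$ when $k\in O_i$. Each landmark in the state has been seen at least $(n+1)/(2L)$ times. Summing squares over $i$ gives the lower bound.

The block $\cI_{ff}$ is block tridiagonal, with spectrum in $[1/C,C]$. The $k$-th term of the series $\cI_{ff}^{-1}=C^{-1}\sum_k(I-\cI_{ff}/C)^k$ has bandwidth $k$ and norm at most $\rho^k$. So the $(i,j)$ block of $\cI_{ff}^{-1}$ is $O(\rho^{|i-j|})$, as in \cite{DMS}. The blocks of $\cI_{fs}$ are bounded, and by the lower bound the Schur complement of $\cI_{ff}$ is at least $(n+1)I/C$. Block elimination gives \eqref{eq:decay}.
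\end{proof}

Next consider the recursion
\begin{equation}\label{eq:rec}
e_n=(I-K_n\bar H_n)(\Pi_n\bar F_ne_{n-1}+\alpha_n)-K_n\beta_n ,
\end{equation}
where $\alpha_n$ is supported on the current pose and $e_0$ has two equal pose blocks. With the inputs $\gamma_0=e_0$ and $\gamma_n=(\alpha_n,\beta_n)$, write its solution as $e_n=\sum_{j\le n}\Phi(n,j)\gamma_j$.

\begin{lem}\label{lem:green}
The current-pose, initial-pose and map rows of $\Phi(n,j)$ are bounded, respectively, by $C$ times
\[
w(n,j):=\rho^{n-j}+\frac1{n+1},\qquad\rho^j+\frac1{n+1},\qquad\frac1{n+1}.
\]
\end{lem}
\begin{proof}
Suppose first that $\nu_0(e_0)=0$ and $\nu_j(\alpha_j)=0$ for all $j$. Put $h_0=\cL_0e_0$ and $h_j=(G_j^{-1}\alpha_j,J_j^{-1}\beta_j)$. Then \eqref{eq:rec} is the Kalman recursion for the minimization of $\sum_j|\Sigma_j^{-1/2}(\cL_ju-h_j)|^2$. So $e_n=u_n$, where $\cI u=\sum_j\cL_j^T\Sigma_j^{-1}h_j$, and \eqref{eq:decay} gives the bounds.

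Now take a single arbitrary input $\alpha_j$, and let $j'\le j+L$ be the first anchor time after $j$. Put $k_i=-\Lambda_i\nu_j(\alpha_j)$ for $j\le i<j'$, and $k_i=0$ otherwise. The sequence $e_i-k_i$ satisfies \eqref{eq:rec} with the inputs
\[
\alpha_i'=\alpha_i+\Pi_i\bar F_ik_{i-1}-k_i,\qquad\beta_i'=\bar H_ik_i .
\]
These are $O(|\alpha_j|)$ and vanish outside $[j,j']$. By \eqref{eq:nu}, $\nu_i(\alpha_i')=0$ for all $i$, so the first case applies. The term $k_n$ lies in the current pose and vanishes for $n\ge j+L$, so it also obeys the bounds.

For an arbitrary $e_0$, subtract $k_0=-\Lambda_0\nu_0(e_0)$ from both pose blocks. The remainder falls under the first case. The copy of $k_0$ in the current pose is treated as above. The copy in the initial pose is left constant by \eqref{eq:rec}, which agrees with the second bound at $j=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

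\emph{Step 1: the exact error equation.} We write the formulas at an anchor time. At other times the terms containing $\Lambda_n$ are deleted. Let $\nu^\natural$ and $\nu^\circ$ be the linear parts of $\cR^\natural(\cdot)$ and $\cR^\circ(\cdot)$, and note that the linear part of $\bar\cR(\cdot)$ is $\nu_n$. By Proposition \ref{prop:lin},
\[
e^-:=\hat Z^--Z_n=F^\natural e_{n-1}+(F^\natural-F^\circ)Z_{n-1},
\]
and the true error satisfies \eqref{eq:rec} with
\begin{align*}
\alpha_n&=(I+\Lambda_n\nu^\natural)e^-+\Lambda_n\cR^\natural(Z_n)-\Pi_n\bar Fe_{n-1},\\
\beta_n&=(H^\natural-H^\circ)Z_n+(H^\natural-\bar H)e^- .
\end{align*}

Let $\mathcal F_n$ be generated by $\cG$ and $(N_j',W_j')_{j\le n}$. The matrix $F^\natural$ involves only the odometry, whereas $\nu^\natural$, $\cR^\natural$ and $H^\natural$ involve only the observations. So (A1) and Lemma \ref{lem:split} give $\EE[\gamma_n\mid\mathcal F_{n-1}]=\Delta_ne_{n-1}$, where
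\[
\Delta_n=\Big((I+\Lambda_n\nu^\circ)(F^\circ-\bar F)+\Lambda_n(\nu^\circ-\nu_n)\bar F,\ \ (H^\circ-\bar H)F^\circ\Big).
\]
The matrices $K_n$ and $\Delta_n$ are bounded and $\cG$-measurable, and $\EE[e_0\mid\cG]=0$. By induction, $\EE[e_n\mid\cG]=0$. This proves unbiasedness at every noise level.

From now on $\varepsilon\tau\le1$. In $F$, $H$ and $\nu$ the data multiply only the component $\delta A$. Hence
\begin{equation}\label{eq:Delta}
|\Delta_nu|\le C\pi_n|\delta A| .
\end{equation}
Define two sequences of martingale differences for $(\mathcal F_n)$:
\begin{align*}
\zeta_0&=e_0,&\zeta_n&=\gamma_n-\Delta_ne_{n-1},\\
\zeta_0^{\rm lin}&=\sigma\nabla\Psi(\bar D_0)N_0',&\zeta_n^{\rm lin}&=\sigma(G_nN_n',J_nN_n').
\end{align*}
By Lemma \ref{lem:split} and Proposition \ref{prop:lin}, up to $O(\varepsilon^2U_n)$ we have
\[
(F^\natural-F^\circ)Z_{n-1}=\sigma G_n^\circ N_n',\qquad(H^\natural-H^\circ)Z_n=\sigma J_n^\circ N_n',\qquad\cR^\natural(Z_n)=0 .
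\]
Also $\nu^\circ G_n^\circ=0$. The matrices $G_n,J_n,\cL_n$ are smooth functions of the last $L+1$ pilots. They therefore differ from their noise-free values by $O(\pi_n^*)$, where $\pi_n^*=\sum_{n-L\le i\le n}\pi_i$. With $e_{-1}=0$ and a larger constant in $U_n$, it follows that
\begin{equation}\label{eq:zeta}
|\zeta_n|\le C\varepsilon U_n(1+|e_{n-1}|),\qquad
|\zeta_n-\zeta_n^{\rm lin}|\le C\varepsilon U_n(\varepsilon+\pi_n^*+|e_{n-1}|).
\end{equation}
Here $U_n$ is independent of $\mathcal F_{n-1}$ and has bounded moments.

\medskip
\emph{Step 2: pilot errors do not accumulate.} We have $e_n=\sum_{j\le n}\tilde\Phi(n,j)\zeta_j$, where the $\cG$-measurable matrices $\tilde\Phi$ are defined by
\begin{equation}\label{eq:res}
\tilde\Phi(n,j)=\Phi(n,j)+\sum_{i=j+1}^n\Phi(n,i)\Delta_i\tilde\Phi(i-1,j).
\end{equation}
Let $y(n,j)$ be the $L^r$ norm of the current-pose block of $\tilde\Phi(n,j)\zeta_j$. The vector $\tilde\Phi(i-1,j)\zeta_j$ depends only on the variables drawn before time $i$, so it is independent of $\pi_i$. The bounds of Lemma \ref{lem:green} are deterministic. With \eqref{eq:Delta}, this gives
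\[
y(n,j)\le Cw(n,j)\|\zeta_j\|_r+C\varepsilon\tau\sum_{i=j+1}^nw(n,i)\,y(i-1,j).
\]
Put $\lambda(n,j)=(n+1)^{-3/4}(j+1)^{-1/4}$ and $\tilde w(n,j)=\rho^{(n-j)/2}+\lambda(n,j)$, so that $w\le\tilde w$. Summing over $j<i\le n$, we have
\begin{gather*}
\sum_i\rho^{n-i}\tilde w(i-1,j)\le C\tilde w(n,j),\\
\frac1{n+1}\sum_i\tilde w(i-1,j)\le\frac C{n+1}\Big(\frac{n+1}{j+1}\Big)^{1/4}=C\lambda(n,j).
\end{gather*}
If $\varepsilon\tau$ is small enough, induction on $n$ yields $y(n,j)\le C\tilde w(n,j)\|\zeta_j\|_r$. Insert this in \eqref{eq:res}. The three blocks of $(\tilde\Phi-\Phi)(n,j)\zeta_j$ then have $L^r$ norms at most $C\varepsilon\tau\|\zeta_j\|_r$ times, respectively,
\[
\tilde w(n,j),\qquad\rho^j+\lambda(n,j),\qquad\lambda(n,j).
\]
Let $\Xi_n$ multiply the map block by $\sqrt{n+1}$ and fix the other blocks. Since $\sum_{j\le n}\lambda(n,j)^2\le2/(n+1)$, we obtain
\begin{equation}\label{eq:sq}
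\sum_{j\le n}\|\Xi_n(\tilde\Phi-\Phi)(n,j)\zeta_j\|_r^2\le C(\varepsilon\tau)^2\max_{j\le n}\|\zeta_j\|_r^2 .
\end{equation}
Likewise, by Lemma \ref{lem:green}, the norms $|\Xi_n\Phi(n,j)|$ are bounded by deterministic numbers whose squares sum over $j$ to at most $C$.

\medskip
\emph{Step 3: consistency and convergence.} For martingale differences $d_j$ and $r\ge2$, the Burkholder and Minkowski inequalities give $\|\sum d_j\|_r^2\le C\sum\|d_j\|_r^2$ \cite{HH}. This applies to our sums because $\Phi$ and $\tilde\Phi$ are $\cG$-measurable. By \eqref{eq:zeta} and Step 2,
\[
\|\Xi_ne_n\|_r\le C\varepsilon\big(1+\max_{j<n}\|e_j\|_r\big).
\]
For small $\varepsilon$, induction gives
\begin{equation}\label{eq:apriori}
\sup_n\|\Xi_ne_n\|_r\le C\varepsilon .
\end{equation}
This is the bound in (iii). It implies that $\sum_n\EE|\hat m_n-m|^4<\infty$, whence the almost sure convergence.

Put $\ell_n=\sum_j\Phi(n,j)\zeta_j^{\rm lin}$. Given $\cG$, this is the error of the Kalman filter in its own linear model, so its law is exactly $\mathcal N(0,P_n)$. We have
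\[
e_n-\ell_n=\sum_j(\tilde\Phi-\Phi)(n,j)\zeta_j+\sum_j\Phi(n,j)(\zeta_j-\zeta_j^{\rm lin}).
\]
By \eqref{eq:zeta}, \eqref{eq:sq} and \eqref{eq:apriori}, $\|\Xi_n(e_n-\ell_n)\|_r\le C\varepsilon^2\tau$. The vector $(\Theta_n^\circ-\Theta_n)e_n$ has no map block, and its norm is at most $C(\pi_0+\pi_n^*)|e_n|$. By H\"older's inequality and \eqref{eq:apriori} with $2r$ in place of $r$, its $L^r$ norm is also at most $C\varepsilon^2\tau$. Hence
\[
\|\Xi_n(\xi_n-\Theta_n\ell_n)\|_r\le C\varepsilon^2\tau .
\]
By Lemma \ref{lem:info}, the spectra of $\Xi_n\cP_n\Xi_n$ and $\Xi_n\cP_n^\circ\Xi_n$ lie in $[\varepsilon^2/C,C\varepsilon^2]$. This proves (i), with $\chi_n=\cP_n^{-1/2}\Theta_n\ell_n$.

\medskip
\emph{Step 4: efficiency.} Let $x$ and $x'$ be unit vectors supported on the coordinates $(f_n,f_0,s)$. Put $u=\cI^{-1}\Xi_nx$ and $u'=(\cI^\circ)^{-1}\Xi_nx'$. By \eqref{eq:decay}, both satisfy
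\[
|f_j|+|s|\le C\big(\rho^j+\rho^{n-j}+(n+1)^{-1/2}\big).
\]
Since $\cL_j-\cL_j^\circ=O(\pi_j^*)$, we get
\begin{align*}
\big|x^T\Xi_n(\sigma^{-2}\cP_n-\varepsilon^{-2}\cP_n^\circ)\Xi_nx'\big|&=|u^T(\cI^\circ-\cI)u'|\\
&\le C\sum_{j\le n}\pi_j^*\Big(\rho^{2j}+\rho^{2(n-j)}+\frac1{n+1}\Big).
\end{align*}
The last expression does not depend on $x,x'$, and its $L^r$ norm is at most $C\varepsilon\tau$. This proves (ii) for $\cP_n$. As $\chi_n$ is independent of $\cP_n$, the vector $\cP_n^{1/2}\chi_n$ has covariance $\EE\cP_n$. So (ii) for $\EE[\xi_n\xi_n^T]$ follows from (i). \qed

\subsection{Interpretation and discussion}

A linear model alone would not give unbiasedness, because gains computed from the data are correlated with the errors they multiply. Splitting the data removes this correlation, at the price of a factor $1+\tau^{-2}$ in variance. The pilots are noisier than the data and never converge. This is harmless because the map is exactly static in the lifted coordinates. Pilot errors then enter only through the pose and the innovation, and reach the map with weight $O(1/n)$.

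The equation $\cR=0$ is what preserves efficiency. It lets the gain use the linearized constraint $AA^T=\Gamma$, and it removes violations of that constraint at each anchor time, without any nonlinear projection of the estimate. The accuracy promised by the ideal EKF, which needs the true trajectory, is thus attained by an implementable filter up to a factor $1+O(\varepsilon^{2/3})$.

\section{Consistency and information for general sensors}\label{sec:lower}

The observability properties of the IEKF hold for every $\tilde h$. One might hope that Theorem \ref{thm:main} also extends to every smooth sensor. It does not, even for batch methods with unlimited computation.

\begin{thm}\label{thm:lower}
There are $C^\infty$ diffeomorphisms $\tilde h$ of $\RR^2$, arbitrarily close to the identity in the $C^\infty$ topology, with the following property. Consider four landmarks, all seen at each step, with $\Sigma_n=I$ and any fixed $\varepsilon>0$. For all large $n$, and for every possibly randomized estimator of $|p^3-p^2|$ from $D_0,\dots,D_n$, there are a map and a trajectory on which the error is at least
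\[
\exp\big(-2(\log\log n)^2\big)
\]
with probability at least $1/3$. These experiments satisfy (A1), (A3) and (A4) with $g=\tilde h^{-1}$ and fixed constants. Their Cram\'er--Rao variance for this distance is $O(\varepsilon^2/n)$.
\end{thm}
\begin{proof}
Let $\psi$ be smooth, supported in $(0.9,1.7)$ and equal to $1$ on $[1,1.5]$. For small $\lambda>0$ put
\[
\tilde h(q)=(q_1+\lambda\varphi(q_1),q_2),\qquad\varphi(t)=\sum_{j\ge1}2^{-j^2}\psi(2^jt)\cos(\pi4^jt).
\]
The terms have disjoint supports, and the series converges with all its derivatives. So $\tilde h$ is a diffeomorphism that tends to the identity as $\lambda\to0$.

Let $j=\lceil\log_2\log_2n\rceil+2$, $M=2^{j-1}$ and $b=\lambda2^{-j^2}$. For $0\le l\le M$ put
\[
t_l=2^{-j}+l4^{-j},\qquad u_l=-t_l-(-1)^lb .
\]
Then $t_l+\lambda\varphi(t_l)=-u_l$, and for large $n$ the $u_l$ are strictly decreasing. The divided-difference weights $1/\prod_{i\ne l}(u_l-u_i)$ alternate in sign and annihilate polynomials of degree less than $M$. Their normalized absolute values therefore define two probability laws, one on the even nodes and one on the odd nodes, with the same moments of order less than $M$.

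Take $p^0=(-2,0)$, $p^1=(-1,0)$ and $p^2=(-1,1)$. At each time $i\ge1$ let $R_i=I$ and $x_i=(u,0)$, with $u$ drawn afresh and independently of the noise. Under the first hypothesis, $p^3=(-b,1)$ and $u$ has the even law. Under the second, $p^3=(b,1)$ and $u$ has the odd law. In both cases the noise-free observation of $p^3$ is $(-u,1)$, and the anchors are seen where $\tilde h$ is the identity. The noise-free data at times $1,\dots,n$ are thus the same affine function of the $n$ draws under both hypotheses.

Change the law of one draw at a time, conditioning on the others. Each change compares two mixtures of $\mathcal N(z,1)$ whose mixing laws have equal moments of order less than $M$. Here $|z|\le C2^{-j}/\varepsilon\le1/2$ for large $n$. Expand the two densities relative to $\mathcal N(0,1)$ in Hermite polynomials. By the Cauchy--Schwarz inequality, their total variation distance is at most
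\[
\frac12\Big(\sum_{k\ge M}\frac{(2\cdot2^{-k})^2}{k!}\Big)^{1/2}\le2^{-M}\le n^{-2}.
\]
The datum $D_0$ contributes $O(b/\varepsilon)$. The total variation distance between the two hypotheses therefore tends to $0$.

The distance $|p^3-p^2|$ equals $1-b$ under one hypothesis and $1+b$ under the other. So under one of them, and hence for some deterministic trajectory, the error is at least $b$ with probability at least $1/3$. For large $n$ we have $b\ge\exp(-2(\log\log n)^2)$. Finally, the distance is a smooth function of $m$, so the claim on the Cram\'er--Rao bound follows from Lemma \ref{lem:info}, whose proof does not use analyticity.
\end{proof}

\section{Conclusion}

Correct unobservable directions do not make an EKF consistent over long runs. Under (A1)--(A4), consistency and efficiency for all times can nevertheless be achieved at the same complexity, up to errors that vanish with the noise. For merely smooth sensors they may be out of reach of every algorithm.

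Several questions remain open. We have not tracked the dependence of the constants on $K$ and $L$, so the results do not cover growing maps or loops with large accumulated heading error. The exact cancellation of the bias uses the known Gaussian noise law and a trajectory independent of the noise. Bearing-only sensors do not satisfy (A2). The performance of Algorithm \ref{algo} at practical noise levels has not been evaluated numerically.

\appendix
\section{Proof of Theorem \ref{thm:ekf}}

The notation of this appendix is local. Constants may depend on the experiment and on the filter.

\subsection{An adapted frame}

Let $q$ stack the landmark positions in the robot frame. Near its true value choose coordinates $o=(f,s)$ as follows. The vector $f$ consists of the centroid of $q$ and of the angle of the rotation that best fits the true centered configuration to the centered $q$. The vector $s$ is invariant under rigid motions, and $s_1=\varrho$. Rescale $f$ and choose $s$ so that the differential of $o$ at the true point is an orthogonal matrix. Put $c=f(p)$ and $\mu=(s,c)$. Then $\mu$ is a chart of the landmarks, and $(f,s,c)$ is a chart of the state.

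We describe a tangent vector at $\hat X$ by three components. The $s$ and $c$ components are $ds$ and $dc$. The $f$ component is $df$ applied to the orthogonal projection of $dq$ on the infinitesimal rigid motions of $\hat q$. At the true state this is the coordinate frame. We divide all covariances by $\varepsilon^2$. In this frame the filter has the following structure.
\begin{itemize}
\item Propagation has Jacobian $\diag(F_f,I,I)$ and noise covariance $\diag(Q_f,0,0)$, with $Q_f\succ0$. For zero odometry, $F_f=I$.
\item The update observes $o$, with a noise covariance $\diag(R_f,R_s)$ that equals $I$ at the true state. The innovation is $z=(z_f,z_s)$.
\item By (b), $M_{oc}=0$. By (a) and smoothness, the $\mu$ rows of $M-I$ are $O(|\delta_\mu|)$, and $\hat\mu^+-\hat\mu=\delta_\mu+O(|\delta||\delta_\mu|)$.
\end{itemize}
In particular, $P_{cc}$ affects neither the gain nor the other blocks of $P$.

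A superscript $\circ$ denotes the linear Kalman filter obtained by freezing these matrices at the truth, with $M=I$ and the same noises. It satisfies
\[
P_{ss,n}^\circ=I/(n+1),\qquad P_{sf}^\circ=0,\qquad P_{cs}^\circ=0,\qquad P_{cf,n}^\circ=O(\rho^n).
\]
Its innovations $z_{f,n}^\circ$ and $z_{s,n}^\circ$ are centered, Gaussian and all independent. Its predicted angular errors $\phi_n^\circ$ are Gaussian, with geometrically decaying correlations, and their variance tends to $a\varepsilon^2$.

\subsection{Comparison with the linear filter}

Put $\eta=\varepsilon^{9/10}$, and let $\tO$ hide fixed powers of $\log(1/\varepsilon)$. We work on the event that $|N_n|\le\log(1/\varepsilon)$ for all $n\le N$, whose probability tends to $1$. We claim that, for $1\le n\le N$,
\begin{equation}\label{eq:boot}
P_{ff}-P_{ff}^\circ=O(\eta),\qquad P_{\mu o}-P_{\mu o}^\circ=\tO(\eta/n),\qquad\hat o-\hat o^\circ=\tO(\eta^2).
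\end{equation}

Assume inductively that, at all times $j<n$,
\[
|\hat X-X|\le\eta,\qquad|P_{ff}-P_{ff}^\circ|+(j+1)|P_{\mu o}-P_{\mu o}^\circ|\le1 .
\]
This holds at $j=0$. At step $n$ it gives $\delta=O(\eta)$ and $\delta_\mu=O(\eta/n)$.

By block inversion, the Kalman update replaces the predicted $P_{sf}$ by
\[
R_s(P_{ss}+R_s)^{-1}P_{sf}WR_f ,
\]
where $W\preceq(Q_f+R_f)^{-1}$ is the $ff$ block of the inverse innovation covariance. For small $\varepsilon$ this is a strict contraction. The action of $M$ adds $O(\eta/n)$. Since $P_{sf,0}=0$, we get $P_{sf}=O(\eta/n)$. Given this, one full step acts on the other blocks by
\begin{align*}
P_{ff}^+&=I-(I+P_{ff}+Q_f^\circ)^{-1}+O(\eta),\\
P_{cf}^+&=P_{cf}(I+P_{ff}+Q_f^\circ)^{-1}+O(\eta/n),\\
P_{ss}^+&=I-(I+P_{ss})^{-1}+O(\eta/n^2),\\
P_{cs}^+&=P_{cs}(I+P_{ss})^{-1}+O(\eta/n^2).
\end{align*}
The first two recursions are strict contractions, so the deviations from the linear filter are $O(\eta)$ and $O(\eta/n)$. The third multiplies $|P_{ss}-P_{ss}^\circ|$ by at most $|(I+P_{ss,n-1}^\circ)^{-1}|=n/(n+1)$. Hence $(n+1)|P_{ss}-P_{ss}^\circ|$, and then $(n+1)|P_{cs}|$, increase by $\tO(\eta/n)$ per step. This proves the covariance bounds in \eqref{eq:boot}. Consequently, the $f$ rows and the $\mu$ rows of the gain differ from those of the linear filter by $O(\eta)$ and $\tO(\eta/n)$.

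Let $V_n$ be the standardized observation noise, written in the coordinates $o$ at the true point. Then $z_n=o-\hat o_n^-+\varepsilon V_n+O(\eta^2)$. The recursion for $\hat f-f$ is thus the contracting linear one, perturbed by $O(\eta^2)$. Moreover
\[
(n+1)(\hat s_n-s)-n(\hat s_{n-1}-s)=\varepsilon V_{s,n}+\tO(\eta^2).
\]
This proves the last bound in \eqref{eq:boot}, and also $z_n=z_n^\circ+\tO(\eta^2)=\tO(\varepsilon)$. The increments of $\hat c$ are then $\tO(\varepsilon/n)$. So $\hat X_n-X=\tO(\varepsilon)=o(\eta)$, which closes the induction.

By \eqref{eq:boot}, the reported variance of $\hat\varrho_N$ is $(1+o(1))\varepsilon^2/N$, as claimed.

\subsection{The drift of the size}

Let $K_{ss}$ and $K_{sf}$ be the blocks of the gain at step $n$. We have exactly
\[
(n+1)(\hat s_n-s)-n(\hat s_{n-1}-s)=T_1+T_2+T_3+T_4,
\]
where
\begin{align*}
T_1&=z_s+\hat s_{n-1}-s,&T_2&=\big((n+1)K_{ss}-I\big)z_s,\\
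T_3&=(n+1)K_{sf}z_f,&T_4&=(n+1)(\hat s_n-\hat s_{n-1}-\delta_s).
\end{align*}
We average over $n\le N$. Terms of size $\tO(\eta^3+\eta^2/n)$ have average $o(\varepsilon^2)$. Martingale differences with $L^2$ norm $O(\varepsilon)$ have average $O_P(\varepsilon/\sqrt N)=o_P(\varepsilon^2)$.

\emph{The term $T_2$.} Its matrix factor is $\tO(\eta)$ and does not depend on $V_n$. We may set it to zero whenever its norm exceeds $1$. We have $z_s=\varepsilon V_{s,n}-(\hat s_{n-1}^\circ-s)+\tO(\eta^2)$. The first part gives martingale differences, and the second has $L^2$ norm $O(\varepsilon/\sqrt n)$. The average of $T_2$ is thus $o_P(\varepsilon^2)$.

\emph{The term $T_3$.} By \eqref{eq:boot}, the recursion for $P_{sf}$ refines to
\[
P_{sf,n}=\frac n{n+1}P_{sf,n-1}W_n^\circ+M_{sf}P_{ff,n}^\circ+\frac{M_{fs}^T}{n+1}+\tO(\eta^2/n).
\]
By Taylor's formula, $M_{fs}$ and $nM_{sf}$ equal bounded deterministic linear functions of $z_n^\circ$, up to $\tO(\eta^2)$. Since $|W_n^\circ|\le\rho$, the matrix $(n+1)K_{sf}=nP_{sf,n-1}W_n^\circ+\tO(\eta^2)$ is, up to $\tO(\eta^2)$, a deterministic linear function of $z_1^\circ,\dots,z_{n-1}^\circ$ with $L^2$ norm $O(\varepsilon)$. The products of these functions with $z_{f,n}^\circ$ are martingale differences. The average of $T_3$ is thus $o_P(\varepsilon^2)$.

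\emph{The term $T_4$.} Up to $O(\eta^3)$, it is a fixed bilinear function of $\delta$ and $(n+1)\delta_\mu$. Up to $\tO(\eta^2+\eta/n)$, these two vectors equal $(K_{ff}^\circ z_f^\circ,0,0)$ and $(z_s^\circ,0)$. The resulting products are centered and independent over time. The average of $T_4$ is thus $o_P(\varepsilon^2)$.

\emph{The term $T_1$.} Let $\hat b$ be the unit vector along the centered predicted configuration, and let $\phi_n$ be its angle with the centered true configuration. The first component of $T_1$ is
\[
\langle Y_n,\hat b\rangle-\varrho=\varrho(\cos\phi_n-1)+\langle Y_n-Y_n^\circ,\hat b\rangle .
\]
The last term is a martingale difference with $L^2$ norm $\varepsilon$. Also
\[
\phi_n^2=(\phi_n^\circ)^2+O(|\hat s_{n-1}^\circ-s|^2)+\tO(\eta^3).
\]
By the law of large numbers, the average of $\varrho(\cos\phi_n-1)$ is $-a\varrho\varepsilon^2/2+o_P(\varepsilon^2)$.

Summing the four contributions gives $\hat\varrho_N-\varrho=-a\varrho\varepsilon^2/2+o_P(\varepsilon^2)$. \qed

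\end{document}
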